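# Sensor Selection via Randomized Sampling and Gain Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with $n$ states whose $T$-step observability Gramian is nonsingular, and let $\gamma\le n$ be the sum of the leverage scores of its sensors. Bopardikar showed that $O(\gamma\epsilon^{-2}\log(2n/\delta))$ independently drawn sensors, with gains fixed in advance, reproduce the Gramian within a factor $1\pm\epsilon$ with probability $1-\delta$. We keep the sampling step and then let a semidefinite program rescale each gain by a factor in $[0,2]$. We obtain three results. First,
$$O\Big(\frac{\gamma}{\epsilon}\log\frac n\delta+\frac{\gamma}{\epsilon^2}\log 2T\Big)$$
draws now suffice, and a second distribution replaces $T$ by $n/\gamma$. Second, the displayed order also suffices for one set of gains to serve all horizons from $T$ onward. Third, the displayed bound is nearly optimal in the worst case over systems with $\gamma\le d$, provided that $\epsilon\le1/20$, $\delta\le1/2$ and $d\ge\epsilon^{-2}$. No distribution and no choice of gains improves it by more than a factor $O(\log(1/\epsilon))$, or by more than a constant factor when $T$ is bounded or $T\ge\epsilon^{-3}$.

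## 1 Introduction

Random sampling is one of the simplest ways to choose a few sensors from a large pool. Its standard analysis multiplies two costs: a factor $\epsilon^{-2}$ for accuracy, and a logarithm for covering all directions of the state space with high confidence. This paper shows that much of this product is due to fixing the sensor gains before the sample is seen. If the gains are tuned afterwards, the dimension and the confidence level enter only a term of order $\epsilon^{-1}$.

### 1.1 Related work

Our starting point is Theorem 3.4 of Bopardikar [1]. It samples sensors in proportion to their leverage scores, weights them by inverse probabilities, and approximates the Gramian with $4\gamma\epsilon^{-2}\log(2n/\delta)$ draws. The proof uses matrix concentration [2, 3], as does the sampling of graph edges in [4]. Related methods apply to Kalman filtering [5] and actuator scheduling [6]. Reference [7] uses a sampling bound of the same order and controls $\gamma$ by a combinatorial parameter, while reference [8] attains that order greedily. We know of no published bound of smaller order for independently drawn sensors in this generality.

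Fewer sensors are needed if they may be chosen adaptively from the whole pool. References [9, 10] give $O(n/\epsilon^2)$. Following the solution of the Kadison–Singer problem [11] and algorithms for it such as [12], Kathuria [13], Song and Yue [14], and a note communicated by Bansal [15] proved signing theorems with logarithmic dependence on the rank. By repeated halving, these yield $O(\gamma\epsilon^{-2}\log2T)$ sensors. They construct one good subset and make no assertion about a typical random one.

Adjusting weights after sampling is known in survey statistics as calibration [16]. It is also used to build positive quadrature rules on random nodes [17, 18]. Exact calibration of a Gramian would impose up to $n(n+1)/2$ equations, whereas our sample may have far fewer than $n$ elements.

Our proof borrows several ideas. A barrier that holds a reserve for each unfinished coordinate comes from [12–15], and the Schatten-norm costs are due to [14]. Our budget variables, the second-derivative estimate for the costs, and the use of a dimension count are closest to [15]. Offset symmetrization comes from learning theory [19]. The new step makes such a barrier follow *independent Gaussian coefficients*, which we do not get to choose, and bounds an exponential moment of the resulting error.

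### 1.2 Contributions

First, we lower the sample complexity of [1], using the same distribution and one added calibration step (Theorem 3.1 and Corollary 3.2). The saving is of order
$$\min\Big\{\frac1\epsilon,\ \frac{\log(2n/\delta)}{\log(2\min\{n,T\})}\Big\}.$$
When $\epsilon\le1/\log(2n/\delta)$, a random sample therefore matches the order that [13–15] reach by adaptive selection. With a second distribution it also matches [9, 10] in that range.

Second, we strengthen the conclusion from one horizon to all longer horizons, with no stability assumption (Theorem 3.3).

Third, we prove a worst-case lower bound for every distribution and every choice of gains (Theorem 3.4). It assumes $\epsilon\le1/20$, $\delta\le1/2$, and that $\gamma$ is allowed to be as large as $\epsilon^{-2}$. It matches our upper bound for bounded horizons and for $T\ge\epsilon^{-3}$. In between, a factor of at most $O(\log(1/\epsilon))$ remains open.

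### 1.3 Organization of this paper

Section 2 sets up the problem. Section 3 gives the algorithm and the theorems, and Section 4 applies them to estimation. Section 5 lists open questions. The appendix proves the results of Section 3.

## 2 Problem Formulation and Background

A prime denotes transposition, $\|\cdot\|$ the operator norm, $\|\cdot\|_F$ the Frobenius norm and $|\cdot|$ the Euclidean norm. Logarithms are natural unless a base is shown.

### 2.1 Model

We study the system
$$x_{t+1}=Ax_t,\qquad y_t=Cx_t+v_t,$$
with state $x_t\in\mathbb R^n$ and measurement noise $v_t\in\mathbb R^m$. Sensor $k$ corresponds to the row $C_k$ of $C$, which we assume nonzero. For a horizon $\tau$ and a diagonal *gain matrix* $\Gamma$, define
$$W_k^{(\tau)}=\sum_{t=0}^{\tau-1}(A')^tC_k'C_kA^t,\qquad W^{(\tau)}=\sum_{k=1}^mW_k^{(\tau)},\qquad G^{(\tau)}=\sum_{k=1}^m\Gamma_{kk}W_k^{(\tau)}.$$
We fix a horizon $T$ and omit the superscript when $\tau=T$. **Throughout, we assume $W\succ0$.**

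### 2.2 Leverage scores

Set
$$M_k=W^{-1/2}W_kW^{-1/2},\qquad\gamma_k=\|M_k\|,\qquad\gamma=\sum_{k=1}^m\gamma_k.$$
The scores $\gamma_k$ are those of [1]. Since $\sum_kM_k=I$ and $\operatorname{rank}M_k\le\min\{n,T\}$,
$$\gamma_k\le\operatorname{Tr}M_k\le\min\{n,T\}\,\gamma_k,\qquad1\le\gamma\le n\le\gamma T.\tag{1}$$

### Problem Statement

Let $\epsilon,\delta\in(0,1)$. We draw $c$ sensors independently from a distribution $p$ and choose a gain matrix supported on them. We ask how large $c$ must be so that, with probability at least $1-\delta$,
$$(1-\epsilon)W\preceq G\preceq(1+\epsilon)W.\tag{2}$$
This relation controls every eigenvalue of $G$, and hence all the observability metrics considered in [1].

## 3 Randomized Algorithm and Main Results

### 3.1 The Algorithm

**Algorithm 1: Sampling with gain calibration**

1. **Input:** a distribution $p$, a sample size $c$, and a finite set of horizons $\mathcal T$, by default $\{T\}$.
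2. Draw $j_1,\dots,j_c$ independently from $p$.
3. Minimize $\eta$ over $\eta\ge0$ and $w\in[0,2]^c$, subject to
$$(1-\eta)W^{(\tau)}\preceq\sum_{i=1}^c\frac{w_i}{cp_{j_i}}W^{(\tau)}_{j_i}\preceq(1+\eta)W^{(\tau)}\qquad(\tau\in\mathcal T).$$
4. **Output:** the gains $\Gamma_{kk}=\sum_{i:\,j_i=k}w_i/(cp_k)$.

Step 3 is a semidefinite program in $c+1$ variables, and its value certifies the accuracy achieved. The choice $w_i\equiv1$ is the algorithm of [1]. Thus, at horizon $T$, the error is never larger than in [1], and no gain is more than doubled.

### 3.2 Main results: Sample Complexity Bounds

The first theorem allows any distribution, so exact leverage scores are not needed.

**Theorem 3.1 (Accuracy after calibration).** *Suppose that $\rho>0$ and $r\ge1$ satisfy $\gamma_k\le\rho p_k$ and $\operatorname{Tr}M_k\le r\rho p_k$ for all $k$. If*
$$c\ \ge\ \frac{64\rho}{\epsilon}\log\frac n\delta+\frac{288\rho}{\epsilon^2}\,(11+\log_2r),\tag{3}$$
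*then the output of Algorithm 1 satisfies (2) with probability at least $1-\delta$.*

By (1), the following choices meet the hypotheses.

**Corollary 3.2 (Two distributions).**

*(i) For $p_k=\gamma_k/\gamma$, one may take $\rho=\gamma$ and $r=\min\{n,T\}$. The sample size in (3) is then*
$$O\Big(\frac\gamma\epsilon\log\frac n\delta+\frac\gamma{\epsilon^2}\log2T\Big).\tag{4}$$

*(ii) For $p_k=\gamma_k/(2\gamma)+\operatorname{Tr}M_k/(2n)$, one may take $\rho=2\gamma$ and $r=n/\gamma$. The sample size is then*
$$O\Big(\frac\gamma\epsilon\log\frac n\delta+\frac\gamma{\epsilon^2}\log\frac{2n}\gamma\Big),$$
*which is $O(n\epsilon^{-1}\log(n/\delta)+n\epsilon^{-2})$ for every horizon.*

Because $r$ enters (3) only logarithmically, many horizons can be calibrated together.

**Theorem 3.3 (All longer horizons).** *Run Algorithm 1 with $p_k=\gamma_k/\gamma$, $\mathcal T=\{T,\dots,2T-1\}$ and*
$$c\ \ge\ \frac{128\gamma}\epsilon\log\frac{nT}\delta+\frac{1152\gamma}{\epsilon^2}\,(6+\log_2T).$$
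*The right side has order (4). With probability at least $1-\delta$,*
$$(1-\epsilon)W^{(\tau)}\preceq G^{(\tau)}\preceq(1+\epsilon)W^{(\tau)}\qquad\text{for every }\tau\ge T.$$

The next theorem limits what any method based on independent draws can achieve.

**Theorem 3.4 (Lower bound).** *There is an absolute constant $\alpha>0$ with the following property. Let $\epsilon\le1/20$ and $\delta\le1/2$, and let $T\ge1$ and $d\ge\epsilon^{-2}$ be integers. There is a system with $W\succ0$ and $\gamma\le d$ such that, for every distribution $p$, if $c$ independent draws admit real gains satisfying (2) with probability at least $1-\delta$, then*
$$c\ \ge\ \alpha\Big(\frac d\epsilon\log\frac{dT}\delta+\frac d{\epsilon^2}\log(2+\epsilon^2T)\Big).\tag{5}$$
*There is also a system with $n\le d$ that requires $c\ge\alpha\,(d\epsilon^{-1}\log(d/\delta)+d\epsilon^{-2})$ in the same sense.*

**Remark 3.5 (Sharpness).** Assume the hypotheses of Theorem 3.4. Since $n\le\gamma T$, the worst case of (4) over $\gamma\le d$ exceeds (5) by a factor of order at most $\log(2T)/\log(2+\epsilon^2T)$. This is always $O(\log(1/\epsilon))$, and it is constant if $T$ is bounded or $T\ge\epsilon^{-3}$. The last bound of Corollary 3.2(ii), which involves only $n,\epsilon,\delta$, has optimal order for every horizon.

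**Remark 3.6 (Calibration is needed).** Take $A=0$, $C=I$ and $T=1$. The algorithm of [1] returns $n/c$ times the diagonal matrix of loads of $c$ balls in $n$ bins. By the classical estimate of the maximum load [20], it needs order $n\epsilon^{-2}\log n$ draws for large $n$. A better analysis of that algorithm therefore cannot give (4).

## 4 Applications: Least-squares Estimation

Suppose the $v_t$ are independent of each other and of the sample, with mean zero and covariance $R$. The weighted least-squares estimate of $x_0$ after $\tau$ steps is
$$\hat x_\tau=(G^{(\tau)})^{-1}\sum_{t=0}^{\tau-1}(A')^tC'\Gamma y_t.$$
It reads only the sampled sensors. By Theorem 3.3, the gains need no retuning as data accumulate.

**Proposition 4.1.** *Fix a sample for which the conclusion of Theorem 3.3 holds. For every $\tau\ge T$, the estimate $\hat x_\tau$ is unbiased and*
$$\operatorname{Cov}(\hat x_\tau)\preceq\frac{\|\Gamma^{1/2}R\Gamma^{1/2}\|}{1-\epsilon}\,(W^{(\tau)})^{-1}.$$

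*Proof.* The error is $(G^{(\tau)})^{-1}\sum_t(A')^tC'\Gamma v_t$, which has mean zero. Since $\Gamma R\Gamma\preceq\|\Gamma^{1/2}R\Gamma^{1/2}\|\,\Gamma$, its covariance is at most $\|\Gamma^{1/2}R\Gamma^{1/2}\|(G^{(\tau)})^{-1}$. Now use $G^{(\tau)}\succeq(1-\epsilon)W^{(\tau)}$. ∎

## 5 Conclusion and Future Directions

Calibrating the gains of a random sensor set moves the factor $\log(n/\delta)$ from the $\epsilon^{-2}$ term to an $\epsilon^{-1}$ term, where it is unavoidable in the worst case. The improvement is one of order. Our constants are much larger than those of [1], and we report no experiments.

The main open question is whether $\log2T$ in (4) can be replaced by $\log(2+\epsilon^2T)$, as (5) suggests. It would also be useful to calibrate without a general semidefinite solver, and to treat filtering with process noise.

## Appendix

The upper bounds follow from an inequality for random matrices. In Sections A.1–A.3, the letters $x,y,t$ are unrelated to the dynamical system.

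**Theorem A.1 (Calibrated matrix Chernoff inequality).** *Let $B_1,\dots,B_c$ be independent, finitely supported, positive semidefinite random $n\times n$ matrices. Suppose that $\sum_i\mathbb EB_i=I$, $\|B_i\|\le\beta$ and $\operatorname{Tr}B_i\le r\beta$, where $r\ge1$. Put $q=\lceil\log_22r\rceil$ and $K=2q+18$. With probability at least $1-\delta$,*
$$\mathcal E:=\min_{w\in[0,2]^c}\Big\|\sum_iw_iB_i-I\Big\|\ \le\ 12\sqrt{K\beta}+32\beta\log\frac n\delta.$$

For $x\in\mathbb R^c$, write
$$B(x)=\sum_ix_iB_i,\qquad\Psi(x)=\min_{\zeta\in[-1/4,1/4]^c}\|B(x-\zeta)\|.$$
Let $g$ be a standard Gaussian vector in $\mathbb R^c$, independent of the $B_i$.

### A.1 Reduction to Gaussian coefficients

**Lemma A.2.** *For every $\lambda>0$, we have $\mathbb Ee^{\lambda\mathcal E}\le\mathbb Ee^{4\lambda\Psi(g)}$.*

*Proof.* Let $Y$ range over symmetric matrices of nuclear norm at most one, and put $f_i=\operatorname{Tr}(YB_i)$. The minimax theorem gives
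$$\mathcal E=\max_Y\sum_i\big(\mathbb Ef_i-f_i-|f_i|\big),\qquad\Psi(x)=\max_Y\sum_i\big(x_if_i-\tfrac14|f_i|\big).$$
Let $f_i^*$ come from an independent copy $B_i^*$, and set $\varphi(a)=a+|a|/2$. Then
$$f_i^*-f_i-|f_i|=\varphi(f_i^*)-\varphi(f_i)-\tfrac12|f_i^*|-\tfrac12|f_i|.$$
Jensen's inequality lets us replace $\mathbb Ef_i$ by $f_i^*$. Exchanging $B_i$ and $B_i^*$ at random puts independent uniform signs $\sigma_i$ in front of the differences $\varphi(f_i^*)-\varphi(f_i)$. Splitting the maximum into two and applying Cauchy–Schwarz, we get
$$\mathbb Ee^{\lambda\mathcal E}\le\mathbb E\exp\Big(2\lambda\max_Y\sum_i\big(\sigma_i\varphi(f_i)-\tfrac12|f_i|\big)\Big).$$

We claim that replacing $\varphi(f_i)$ by $\frac32f_i$, one index at a time, does not decrease the right side. This is the contraction argument of [21]. Condition on everything except $\sigma_i$, and absorb $2\lambda$ using positive homogeneity of $\varphi$. We are left with a bounded set of pairs $(h,a)$ with $h>0$. Put
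$$\chi(s)=\sup he^{sa}+\sup he^{-sa}.$$
It suffices to show that $he^{\varphi(a)}+\bar he^{-\varphi(\bar a)}\le\chi(3/2)$ for any two pairs in the set.

- If $a\ge0$, use $\varphi(a)=\frac32a$ and $-\varphi(\bar a)\le-\frac32\bar a$.
- If $a<0\le\bar a$, use $\varphi(a)\le-\frac32a$ and $-\varphi(\bar a)\le\frac32\bar a$.
- If both are negative, the sum is at most $\chi(1/2)$. This is at most $\chi(3/2)$ because $\chi$ is even and convex.

This proves the claim. By evenness and convexity again, we may raise the common coefficient $3/2$ to $2\sqrt{2/\pi}$. Take $\sigma_i=\operatorname{sign}g_i$, so that $2\sqrt{2/\pi}\,\sigma_i=\mathbb E[2g_i\mid\sigma]$. Jensen's inequality now gives the upper bound
$$\mathbb E\exp\Big(2\lambda\max_Y\sum_i\big(2g_if_i-\tfrac12|f_i|\big)\Big)=\mathbb Ee^{4\lambda\Psi(g)}.\qquad∎$$

### A.2 The Gaussian estimate

**Proposition A.3.** *Let $B_1,\dots,B_c\succeq0$ be deterministic, with $\|B_i\|\le\beta$ and $\operatorname{Tr}B_i\le r\beta$. Let $q,K$ be as in Theorem A.1, and put $\theta=1/(8\beta)$ and $u=\sqrt{2K\beta}$. Then*
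$$\mathbb Ee^{\theta\Psi(g)}\le\operatorname{Tr}\exp\Big(\theta u\Big(I+\sum_iB_i\Big)\Big).$$

The proof is a maximum principle. One may think of $x$ as the part of $g$ revealed so far, and of $t_i$ as the variance still to come in coordinate $i$. The vector $y$ follows $x$ while staying between two barriers, and $b$ moves the barriers. The coordinates of $g$ are independent, so we may reveal them at different speeds.

*Proof.* Discard any zero matrices $B_i$.

**Step 1: the comparison function.** Consider states $(x,y,b,t)\in\mathbb R^{3c}\times[0,1]^c$ with $uI+B(b\pm y)\succ0$ for both signs. Put $z=x-y$ and
$$Z=\operatorname{blkdiag}\big(uI+B(b+y),\,uI+B(b-y)\big)^{-1},$$
$$H_i=Z^{1/2}\operatorname{blkdiag}(B_i,B_i)Z^{1/2},\qquad s_i=(\operatorname{Tr}H_i^q)^{1/q}.$$
Each $s_i$ is smooth and positive, and $0\preceq H_i\preceq s_iI$. Define
$$\xi_i=b_i+(1+t_i)z_i^2+Kt_is_i,\qquad\Phi(\xi)=\operatorname{Tr}\exp\big(\theta uI+\theta B(\xi)\big).$$
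Fix $\ell,\kappa>0$. Let $F=\min\{e^{\theta\Psi},\ell\}$ and
$$U(x,t)=\mathbb EF(x_1+\sqrt{t_1}g_1,\dots,x_c+\sqrt{t_c}g_c).$$
The function $U$ is bounded and continuous. It is smooth in the variables $(x_i,t_i)$ with $t_i>0$, and for these it satisfies $\partial_{t_i}U=\frac12\partial_{x_i}^2U$.

We will prove that
$$\Delta:=\Phi(\xi)-U(x,t)+\kappa\Big(|x|^2+|y|^2+\operatorname{Tr}Z+3\sum_it_i\Big)\ge0\tag{6}$$
at every state.

The function $\Delta$ attains its minimum. Indeed, on a sublevel set the quantities $x$, $y$, $\operatorname{Tr}Z$ and $\Phi(\xi)$ are bounded. Since $-uI\prec B(b)\preceq B(\xi)$, the matrix $B(b)$ is bounded as well. The bound on $\operatorname{Tr}Z$ keeps $uI+B(b\pm y)$ uniformly positive definite. Finally, $\Delta$ depends on $b$ only through $B(b)$, so a minimizing sequence can be taken in a compact set of states.

Fix a minimizer, and let $J=\{i:t_i>0\}$.

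**Step 2: the case $J=\emptyset$.** Let $\zeta_i$ be the point of $[-1/4,1/4]$ nearest to $z_i$. Then $|z_i-\zeta_i|\le z_i^2$, so
$$\pm B(x-\zeta)=\pm B(y)\pm B(z-\zeta)\preceq uI+B(b)+\sum_iz_i^2B_i=uI+B(\xi).$$
Hence $U(x,0)\le e^{\theta\Psi(x)}\le\Phi(\xi)$, and (6) follows. In Steps 3–6 we assume $J\ne\emptyset$ and reach a contradiction.

**Step 3: derivatives.** If $V_i$ are symmetric matrices and $a$ is a random vector, then
$$\mathbb Eaa'\preceq\operatorname{diag}(d_i)\quad\Longrightarrow\quad\mathbb E\Big(\sum_ia_iV_i\Big)^2\preceq\sum_id_iV_i^2.\tag{7}$$
To see this, write $\operatorname{diag}(d_i)-\mathbb Eaa'$ as a sum of matrices $vv'$. The difference of the two sides of the conclusion is then a sum of squares.

Put
$$\pi_i=\partial_i\Phi(\xi)=\theta\operatorname{Tr}\big(e^{\theta uI+\theta B(\xi)}B_i\big)>0.$$
For symmetric $X,V$, the Golden–Thompson inequality shows that the second derivative of $\operatorname{Tr}e^{X+\mu V}$ at $\mu=0$ is at most $\operatorname{Tr}(e^XV^2)$. Together with (7), $B_i^2\preceq\beta B_i$ and $\theta\beta=1/8$, this gives
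$$\mathbb Eaa'\preceq\operatorname{diag}(d_i)\quad\Longrightarrow\quad\tfrac12\mathbb E\,\nabla^2\Phi[a,a]\le\tfrac1{16}\sum_id_i\pi_i.\tag{8}$$

Now move along a line $(x,y,b)+\mu(\dot x,\dot y,\dot b)$, with $t$ fixed. Dots denote derivatives at $\mu=0$. The matrix $\Sigma=\operatorname{blkdiag}(I,-I)$ commutes with every $H_j$, and
$$Z(\mu)=Z^{1/2}(I+\mu V)^{-1}Z^{1/2},\qquad V=\sum_j(\dot b_jH_j+\dot y_j\Sigma H_j).$$
The coefficients of $\mu$ and $\mu^2$ in $\operatorname{Tr}Z(\mu)$ are therefore $-\operatorname{Tr}(ZV)$ and $\operatorname{Tr}(ZV^2)$.

In $s_i(\mu)^q=\operatorname{Tr}\big[(H_i(I+\mu V)^{-1})^q\big]$, the coefficient of $\mu$ is $-q\operatorname{Tr}(H_i^qV)$. The coefficient of $\mu^2$ is $q\operatorname{Tr}(H_i^qV^2)$ plus $\binom q2$ terms of the form $\operatorname{Tr}(H_i^lVH_i^{q-l}V)$. Each such term is at most $\operatorname{Tr}(H_i^qV^2)$, by the weighted AM–GM inequality in an eigenbasis of $H_i$.

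Set $S_i=s_i^{1-q}H_i^q\succeq0$, so that $\operatorname{Tr}S_i=s_i$. Since the $q$-th root is concave,
$$\dot s_i=-\operatorname{Tr}(S_iV),\qquad\tfrac12\ddot s_i\le\tfrac{q+1}2\operatorname{Tr}(S_iV^2).\tag{9}$$
In particular, the condition $\partial_{b_j}\Delta=0$ at the minimizer reads
$$\pi_j=\operatorname{Tr}(\Lambda H_j),\qquad\text{where }\Lambda=\kappa Z+K\sum_i\pi_it_iS_i\succeq0.\tag{10}$$

**Step 4: the costs $s_i$ are small on $J$.** Take a random direction $(\dot x,\dot y,\dot b)$ supported on $J$, with $\mathbb E\dot x\dot x'=\operatorname{diag}(d_i)$. At the minimizer we have $\ddot\Delta\ge0$. We also have $\partial_{t_i}\Delta\le0$ for $i\in J$, because $t_i$ can be decreased. Thus
$$\tfrac12\mathbb E\ddot\Delta-\sum_{i\in J}d_i\,\partial_{t_i}\Delta\ge0.\tag{11}$$
By the heat equation, the terms involving $U$ cancel in (11).

For $i\in J$, let $\dot x$ be the $i$-th unit vector and let $\dot y=\dot b=0$. Only $\xi_i$ varies, with $|\dot\xi_i|\le4|z_i|$ and $\frac12\ddot\xi_i\le2$. By (8) and (11),
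$$0\le\pi_iz_i^2+2\pi_i+\kappa-\pi_i(z_i^2+Ks_i)-3\kappa.$$
It follows that
$$Ks_i\le2\qquad(i\in J).\tag{12}$$

**Step 5: a large space of directions.** For $i,j\in J$, put
$$P_{ij}=Kt_i\operatorname{Tr}(S_iH_j),\qquad Q_{ij}=Kt_i\operatorname{Tr}(S_i\Sigma H_j).$$
Since $\pm\Sigma H_j\preceq H_j\preceq s_jI$, inequality (12) gives $|Q_{ij}|\le P_{ij}\le2s_j$. Equation (10) gives $\sum_i\pi_iP_{ij}\le\pi_j$.

Let $D=\operatorname{diag}(1/\pi_i)_{i\in J}$ and $\bar s=\sum_{j\in J}s_j$. The matrices $\tilde P=D^{-1/2}PD^{1/2}$ and $\tilde Q=D^{-1/2}QD^{1/2}$ satisfy
$$\|\tilde Q\|_F^2\le\|\tilde P\|_F^2=\sum_{j\in J}\frac1{\pi_j}\sum_{i\in J}\pi_iP_{ij}^2\le2\bar s.$$
So the block matrix $[\tilde P\ \ \tilde Q]$ has at most $8\bar s$ singular values larger than $1/\sqrt2$.

The solutions $(a,v)\in\mathbb R^J\times\mathbb R^J$ of $a=\tilde Pa+\tilde Qv$ form a space of dimension at least $|J|$. Keep those orthogonal to the right singular vectors belonging to the large singular values. The remaining space has dimension at least $|J|-8\bar s$. On it, $|a|^2\le\frac12(|a|^2+|v|^2)$, that is, $|a|\le|v|$.

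This space is therefore the graph of a linear contraction $v\mapsto a$, defined on a subspace of $\mathbb R^J$. Let $\Pi$ be the orthogonal projection onto that subspace, and let $L$ be the contraction composed with $\Pi$. Then
$$L=\tilde PL+\tilde Q\Pi,\qquad\|L\|\le1,\qquad\operatorname{Tr}(I-\Pi)\le8\bar s.\tag{13}$$

**Step 6: the contradiction.** Let $h$ be a standard Gaussian vector in $\mathbb R^J$, and take
$$\dot x=D^{1/2}h,\qquad\dot y=D^{1/2}\Pi h,\qquad\dot b=D^{1/2}Lh.$$
The covariance of $\dot x$ is $D$. The covariances of $\dot y$, $\dot b$ and $\dot z=D^{1/2}(I-\Pi)h$ are at most $D$.

By (13), $\dot b=P\dot b+Q\dot y$. By (9), this says that $\dot b_i+Kt_i\dot s_i=0$. Hence, for $i\in J$,
$$\dot\xi_i=2(1+t_i)z_i\dot z_i,\qquad\tfrac12\ddot\xi_i=(1+t_i)\dot z_i^2+\tfrac12Kt_i\ddot s_i.$$
For $i\notin J$, $\xi_i$ is constant along the line. Apart from the term involving $U$, the quantity $\frac12\mathbb E\ddot\Delta$ has four parts.

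(a) We have $\mathbb E\dot\xi\dot\xi'\preceq\operatorname{diag}(16z_i^2/\pi_i)_{i\in J}$. By (8), the Hessian of $\Phi$ contributes at most $\sum_{i\in J}z_i^2$.

(b) By (13), $\sum_{i\in J}\pi_i(1+t_i)\mathbb E\dot z_i^2\le2\operatorname{Tr}(I-\Pi)\le16\bar s$.

(c) By (9), the terms involving $\ddot s_i$ and $\kappa\operatorname{Tr}Z$ together contribute at most $\frac{q+1}2\operatorname{Tr}(\Lambda\,\mathbb EV^2)$. The inequality $(V_1+V_2)^2\preceq2V_1^2+2V_2^2$ and (7) give
$$\mathbb EV^2\preceq4\sum_{j\in J}\frac{H_j^2}{\pi_j}\preceq4\sum_{j\in J}\frac{s_jH_j}{\pi_j}.$$
By (10), this contribution is at most $2(q+1)\bar s$.

(d) The term $\kappa(|x|^2+|y|^2)$ contributes at most $2\kappa\operatorname{Tr}D$.

The sum subtracted in (11), again without $U$, equals
$$\sum_{i\in J}z_i^2+K\bar s+3\kappa\operatorname{Tr}D.$$
Since $K=16+2(q+1)$, the left side of (11) is at most $-\kappa\operatorname{Tr}D<0$. This contradiction proves (6).

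**Step 7: conclusion.** Evaluate (6) at $x=y=b=0$ and $t=(1,\dots,1)$. There $Z=I/u$. Since $\operatorname{Tr}B_i^q\le r\beta^q$ and $2r\le2^q$, we have $s_i\le2\beta/u$, and so $\xi_i=Ks_i\le u$. The trace exponential is monotone in the semidefinite order. Letting $\kappa\to0$ and then $\ell\to\infty$ proves the proposition. ∎

### A.3 Proof of Theorem A.1

We use the following standard bound.

**Theorem A.4** ([3], Lemmas 3.4 and 5.8). *If $B_i$ are independent $n\times n$ matrices with $0\preceq B_i\preceq\beta I$ and $\sum_i\mathbb EB_i=I$, then for $s>0$,*
$$\mathbb E\operatorname{Tr}\exp\Big(s\sum_iB_i\Big)\le n\exp\Big(\frac{e^{s\beta}-1}\beta\Big).$$

Take $\theta$ and $u$ from Proposition A.3. If $u>1$, then $w=0$ already proves Theorem A.1. Otherwise $\theta u\beta\le1/8$, so $(e^{\theta u\beta}-1)/\beta\le1.1\,\theta u$.

Apply Lemma A.2 with $\lambda=\theta/4$, then Proposition A.3 conditionally on the $B_i$, and then Theorem A.4. The result is
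$$\mathbb Ee^{\theta\mathcal E/4}\le ne^{2.1\theta u}.$$
By Markov's inequality, $\mathcal E\le8.4u+32\beta\log(n/\delta)$ with probability at least $1-\delta$. Finally, $8.4\sqrt2<12$. ∎

### A.4 Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Apply Theorem A.1 to $B_i=M_{j_i}/(cp_{j_i})$, with $\beta=\rho/c$. Then $\mathcal E$ is the optimal value in Algorithm 1. Put
$$a=\frac{144K\rho}{c\epsilon^2},\qquad b=\frac{64\rho}{c\epsilon}\log\frac n\delta.$$
Since $K\le2(11+\log_2r)$, condition (3) gives $a+b\le1$. With probability at least $1-\delta$,
$$\frac{\mathcal E}\epsilon\le\sqrt a+\frac b2\le\frac{1+a+b}2\le1.\qquad∎$$

*Proof of Theorem 3.3.* Let $\tau\in\mathcal T$ and $l=\tau-T$. The time windows $[0,T)$ and $[l,\tau)$ lie in $[0,\tau)$ and cover it. Hence
$$W_k^{(\tau)}\preceq W_k+(A')^lW_kA^l\preceq\gamma_k\big(W+(A')^lWA^l\big)\preceq2\gamma_kW^{(\tau)}.$$
For each $k$, form the block diagonal matrix with blocks $(W^{(\tau)})^{-1/2}W_k^{(\tau)}(W^{(\tau)})^{-1/2}$, $\tau\in\mathcal T$. It has size $nT$, norm at most $2\gamma_k$ and rank at most $2T^2$. These matrices sum to the identity.

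The preceding proof applies to them with $\rho=2\gamma$ and $r=2T^2$. It gives the required inequalities for all $\tau\in\mathcal T$ simultaneously. Every integer $\tau\ge T$ is a sum of elements of $\mathcal T$. The identity
$$W^{(\tau_1+\tau_2)}=W^{(\tau_1)}+(A')^{\tau_1}W^{(\tau_2)}A^{\tau_1},$$
which also holds for $G$, extends the inequalities to such sums. ∎

### A.5 Proof of Theorem 3.4

We use decoupled copies of a system, each with its own states and sensors. Both $n$ and $\gamma$ add over the copies, and (2) must hold in each copy.

**A system indexed by pairs.** Let $k\ge3$ and $A=0$ on $\mathbb R^k$. For each pair $a<b$, take one sensor with row $(e_a+e_b)'$. For every horizon,
$$W=(k-2)I+\mathbf 1\mathbf 1',\qquad\gamma=n=k.$$
The entry $G_{ab}$ is the gain of the sensor $(a,b)$. Relation (2) means that $G-W=W^{1/2}XW^{1/2}$ with $\|X\|\le\epsilon$. It therefore implies
$$|G_{ab}-1|\le\epsilon(k-1),\qquad\|G-W\|_F^2\le\epsilon^2\|W\|_F^2=\epsilon^2k^2(k-1).\tag{14}$$

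**First bound.** Take $k=\lceil1/\epsilon\rceil$ and $\lfloor d/k\rfloor$ copies. By the first inequality in (14), every sensor must be drawn. The number of sensors is
$$m\ge\frac{d(k-1)}4\ge\frac d{5\epsilon}\ge4d.$$
At least $m/2$ of them have probability at most $2/m$. Multinomial counts are negatively associated [22], so the probability of drawing every sensor is at most
$$\prod_j\big(1-(1-p_j)^c\big)\le\exp\Big(-\frac m2e^{-4c/m}\Big).$$
This must be at least $1-\delta\ge e^{-2\delta}$. Hence
$$c\ge\frac m4\log\frac m{4\delta}\ge\frac d{20\epsilon}\log\frac d\delta.\tag{15}$$

**Second bound.** Take $k=\lfloor1/(3\epsilon^2)\rfloor$ and $\lfloor d/k\rfloor$ copies. If at least half of the gains in a copy vanish, then $\|G-W\|_F^2\ge k(k-1)/2$ in that copy, contradicting (14). Thus
$$c\ge d(k-1)/8=\Omega(d/\epsilon^2).\tag{16}$$
Both systems have $n\le d$. Choosing the one with the larger bound proves the last assertion of the theorem.

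**Third bound.** Suppose $\epsilon^2T\ge4$. Put
$$k=\lfloor1/(200\epsilon^2)\rfloor,\qquad h=\lfloor\log_2(\epsilon^2T)\rfloor-1.$$
There are vectors $v_1,\dots,v_{100k}\in\{\pm1\}^k$ such that
$$\frac1{100k}\sum_j|v_j'f|\ge\frac{|f|}2\qquad\text{for all }f\in\mathbb R^k.\tag{17}$$
Indeed, choose them independently and uniformly. Khintchine's inequality [23] gives $\mathbb E|v_j'f|\ge|f|/\sqrt2$. By symmetrization and contraction [21], the largest shortfall of the average below its mean, over unit vectors $f$, has expectation at most $2\sqrt{k/(100k)}=1/5$. Since $1/\sqrt2-1/5>1/2$, a suitable choice exists.

Take one state plane for each pair $(\sigma,j)\in\{\pm1\}^h\times\{1,\dots,100k\}$. There are at most $T/4$ planes. Number them $l=1,2,\dots$, and let $A$ rotate plane $l$ by the angle $2\pi l/T$.

For $a\le h$ and $i\le k$, sensor $(a,i)$ measures a weighted sum of the first coordinates of the planes. Its coefficient on plane $(\sigma,j)$ is $\sqrt{2+\sigma_av_{j,i}}$. By orthogonality of the sampled sinusoids, its Gramian is diagonal and equals $\frac T2(2+\sigma_av_{j,i})I_2$ on that plane. Each of the $hk$ leverage scores is at most $3/(hk)$, so $\gamma\le3$.

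Let $f_{a,i}$ be the gain of sensor $(a,i)$ minus one, and write $f_a=(f_{a,i})_{i\le k}$. Relation (2) gives
$$\Big|\sum_{a,i}f_{a,i}(2+\sigma_av_{j,i})\Big|\le3\epsilon hk\qquad\text{for all }\sigma,j.$$
Comparing $\sigma$ with $-\sigma$ and maximizing over $\sigma$ yields $\sum_a|v_j'f_a|\le3\epsilon hk$. Averaging over $j$ and using (17), we obtain $\sum_a|f_a|\le6\epsilon hk$.

If $n_a$ of the gains in group $a$ vanish, then $|f_a|\ge\sqrt{n_a}\ge n_a/\sqrt k$. So if at least half of all gains vanish, then $h\sqrt k/2\le6\epsilon hk$. This forces $k\ge1/(144\epsilon^2)$, which is false. With $\lfloor d/3\rfloor$ copies, we conclude that
$$c\ge\lfloor d/3\rfloor\,\frac{hk}2=\Omega\Big(\frac d{\epsilon^2}\log(2+\epsilon^2T)\Big).\tag{18}$$
When $\epsilon^2T<4$, a bound of this order follows from (16).

Finally, $\log T\le\log(2+\epsilon^2T)+2\log(1/\epsilon)$, so $d\epsilon^{-1}\log T$ is at most a constant multiple of the bound in (18). Choosing the system that gives the larger of (15) and (18) proves (5). ∎
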